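# MINIMUM ENERGY OF DISTRIBUTED STRONGLY CONVEX OPTIMIZATION UNDER WORST-CASE MARTINGALE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The nodes of a fixed connected network each control one variable of a smooth strongly convex cost, and they communicate over additive noise channels. For quadratic costs and zero-mean noise of finite variance, Razavi and Luo showed that one family of linear analog gradient algorithms needs energy $\Omega(\epsilon^{-1})$ to reach mean square error $\epsilon$. We remove the restriction on the algorithm. We require a scheme to meet its error and expected energy targets for every martingale difference noise with bounded unconditional $p$-th moments, on a class of costs that contains a coupled quadratic with unknown linear term. For $p=2$, every such scheme needs energy $\Omega(\epsilon^{-1})$, even if it is nonlinear, digital, interactive or randomized. More generally, the minimum energy is $\Theta(\epsilon^{-2/p})$ for $1<p\le2$, and it drops to $\Theta(\log\epsilon^{-1})$ for every $p>2$. This drop costs time. For $p>2$ and a deadline of $T\ge C\log^2\epsilon^{-1}$ slots, the minimum energy is $1+\epsilon^{-2/p}T^{-(1-2/p)}$ up to powers of $\log\epsilon^{-1}$.

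***Index Terms*—** Distributed optimization, Communication energy, Minimax lower bound, Martingale noise, Interactive coding

## 1. INTRODUCTION

Suppose that $n$ nodes want to minimize $f(x_1,\dots,x_n)$. Node $S_i$ controls $x_i$, knows the constraint on $x_i$, and can evaluate the partial derivative $\partial_if$. Everything else must be learned from its neighbors through noisy channels. In a sensor network these transmissions drain the batteries, so one wants to know the least energy that achieves a given accuracy. The law of the noise is rarely known, and interference can make it both impulsive and dependent over time.

Razavi and Luo [12] studied this question for quadratic costs, specifying the noise only by its mean and variance. Their nodes take gradient steps of size $1/(t+1)$ and transmit $x_i(t)-\gamma(t)x_i(t-1)$. They proved that this family needs energy $\Omega(\epsilon^{-1})$, and that a suitable $\gamma(t)$ attains this order. Razavi, Zhang and Luo [13] extended the lower bound for linear analog messaging to strongly convex costs. They also obtained energy $O(\log^2\epsilon^{-1})$ with digital communication. These results leave open whether a nonlinear scheme can beat $\epsilon^{-1}$ while assuming as little about the noise as the linear schemes do.

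Several other lines of work are related. Elias [3] bounded the signal-to-noise ratio of linear processing in networks of Gaussian channels. Jha, Mayekar and Tyagi [6] compared analog and general schemes for optimization over a Gaussian channel. Tsitsiklis and Luo [14] counted the bits needed over noiseless links. Closest to our noise model, Hughes and Narayan [5] showed that a jammer limited only in expected power keeps the error probability of one-way block codes away from zero. Here the noise must also be a martingale difference sequence, and the nodes may interact and adapt their power. These two features together produce a threshold at $p=2$.

We make two contributions. First, we prove the $\Omega(\epsilon^{-1})$ bound for *all* schemes that work under every martingale difference noise of bounded variance. For two nodes and a known quadratic term, the bound is within a factor of two of the exact asymptotic energy. Second, we find the optimal order of the energy under a bounded $p$-th moment for every $p>1$, and its dependence on a deadline up to logarithmic factors. In particular, any moment above the second permits energy $O(\log\epsilon^{-1})$, with no independence or tail assumption beyond that moment.

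The lower bounds are worst-case statements: the unfavorable noise depends on the scheme, and its samples are dependent. For independent noise of bounded variance, including Gaussian noise, energy $O(\log\epsilon^{-1})$ follows by combining quantized gradient descent [14] with interactive coding [11]. We do not claim that case as new.

Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, and $\mathbb E$ is expectation. We put
$$\ell=\ln(1/\epsilon),\qquad \beta=\max\{0,\,1-2/p\}.$$

## 2. ALGORITHM FRAMEWORK

The network is a connected graph with $n\ge2$ nodes, maximum degree $d$, and $m$ directed links, two for each edge. An instance consists of a cost $f:\mathbb R^n\to\mathbb R$ and a product $X=X_1\times\dots\times X_n$ of nonempty closed intervals. Its minimizer over $X$ is $\mathbf x^*$. Let $\mathcal F$ be the set of instances such that

- $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz;
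- $\partial_if$ depends only on the variables of $S_i$ and its neighbors;
- $\|\mathbf x^*\|\le D$.

The private data of $S_i$ are $\partial_if$ and $X_i$.

Fix a non-diagonal matrix $A\succ0$ whose nonzero off-diagonal entries lie on edges of the graph. Let $\mathcal Q$ consist of the unconstrained instances
$$f(\mathbf x)=\tfrac12\mathbf x^TA\mathbf x+\mathbf b^T\mathbf x,\qquad \mathbf b\in[-1,1]^n .$$
Here $\mathbf x^*(\mathbf b)=-A^{-1}\mathbf b$, and the private data of $S_i$ amount to $b_i$. We take $\mu,L,D$ such that $\mathcal Q\subseteq\mathcal F$, and let $\mathcal C$ be any class with $\mathcal Q\subseteq\mathcal C\subseteq\mathcal F$.

**A. Communication scheme.** In slot $t=1,\dots,T$, node $S_i$ transmits a real number $y^i(t)$. As in [12], each neighbor $S_l$ receives
$$r^{i,l}(t)=y^i(t)+\xi^{i,l}(t),$$
and the communication energy is $\mathbb E\sum_{i,t}y^i(t)^2$.

**B. Local computation scheme.** The signal $y^i(t)$ is any measurable function of the private data of $S_i$, the signals that it received before slot $t$, and a shared random seed $\omega$. The law of $\omega$ does not depend on the instance. After slot $T$, the node forms its output $\hat x_i$ in the same way. It may project this output onto $X_i\cap[-D,D]$, which never increases the error.

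**C. Noise.** List the noise samples as $\xi_1,\dots,\xi_{mT}$ in order of time, with a fixed order inside each slot. For $p>1$ and $\sigma>0$, the class $\mathcal M_p$ consists of all noises with
$$\mathbb E[\xi_s\mid\omega,\xi_1,\dots,\xi_{s-1}]=0,\qquad \mathbb E|\xi_s|^p\le\sigma^p\qquad\text{for all }s. \tag{1}$$
Subject to (1), the noise may depend on the seed. For a deterministic scheme it is simply a random sequence that could be drawn before the scheme starts.

A scheme *achieves* $(\epsilon,E)$ if, for every instance in $\mathcal C$ and every noise in $\mathcal M_p$, its energy is at most $E$ and $\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2\le\epsilon$. Let $E_p(\epsilon,T)$ be the infimum of such $E$ over schemes with $T$ slots, and let $E_p(\epsilon)=\inf_TE_p(\epsilon,T)$.

Every noise in $\mathcal M_2$ has zero mean and uncorrelated samples. Requiring each variance to equal $\sigma^2$ would not change $E_2$. To see this, use a given noise with probability $1-\delta$, and otherwise use independent random signs scaled to supply the missing variance. The error and energy under this mixture are at least $1-\delta$ times their original values, and $\delta$ is arbitrary.

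## 3. A MOMENT THRESHOLD AND THE REQUIRED COMMUNICATION ENERGY

**Theorem 1** *Let $p>1$ and $\mathcal Q\subseteq\mathcal C\subseteq\mathcal F$. There are positive constants $c,C,\epsilon_0$, depending only on the graph and on $p,\sigma,A,\mu,L,D$, such that the following hold for $\epsilon\le\epsilon_0$.*

**(a)** *For every $T$,*
$$E_p(\epsilon,T)\ge c\left(\epsilon^{-2/p}\,T^{-\beta}+\ell\right).$$

**(b)** *If $T\ge C\ell$, then $E_p(\epsilon,T)\le C\epsilon^{-2/p}$.*

**(c)** *If $p>2$ and $T\ge C\ell^2$, then*
$$E_p(\epsilon,T)\le C\ell\left(1+\epsilon^{-2/p}\,(T/\ell^2)^{-\beta}\right).$$

*Consequently,*
$$E_p(\epsilon)=\begin{cases}\Theta(\epsilon^{-2/p}),&1<p\le2,\\ \Theta(\log\epsilon^{-1}),&p>2.\end{cases}$$

We prove (a) here. The designs for (b) and (c) are in Section 4.

**Proof (a)** We first find a noise vector under which two parts of the network see clean executions on two different instances. We then show that a noise in $\mathcal M_p$ can equal this vector with substantial probability. The first step is the cut-and-paste argument of communication complexity.

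Consider a scheme that achieves $(\epsilon,E)$. Take a set $U$ of nodes and vectors $\mathbf b,\mathbf b'\in[-1,1]^n$. Write $[\mathbf u,\mathbf v]$ for the vector that agrees with $\mathbf u$ on $U$ and with $\mathbf v$ elsewhere. Define
$$\mathbf b''=[\mathbf b,\mathbf b'],\qquad \Delta=\big\|[\mathbf x^*(\mathbf b),\mathbf x^*(\mathbf b')]-\mathbf x^*(\mathbf b'')\big\| .$$
Since $A^{-1}$ is not diagonal, it has an entry $a=(A^{-1})_{l_0i_0}\ne0$ with $l_0\ne i_0$. Let $\mathbf e$ be the $i_0$-th unit vector. The choice $U=\{i_0\}$, $\mathbf b=\mathbf e$, $\mathbf b'=-\mathbf e$ gives $\Delta\ge2|a|$. We may therefore assume that $\Delta>0$.

Fix the seed. Let $y,\hat{\mathbf x}$ and $y',\hat{\mathbf x}'$ be the signals and outputs of the noiseless executions on $\mathbf b$ and $\mathbf b'$. Define $\mathbf h\in\mathbb R^{mT}$ by
$$h^{i,l}(t)=\begin{cases}y'^i(t)-y^i(t),&i\in U,\ l\notin U,\\ y^i(t)-y'^i(t),&i\notin U,\ l\in U,\\ 0,&\text{otherwise.}\end{cases}$$

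**Lemma 1** *On the instance $\mathbf b''$ with noise $\mathbf h$, the output is $[\hat{\mathbf x},\hat{\mathbf x}']$.*

*Proof.* We show by induction on $t$ that nodes in $U$ receive what they receive in the first execution, and the other nodes receive what they receive in the second. Suppose that this holds before slot $t$. The private data also match, so $S_i$ transmits $y^i(t)$ if $i\in U$ and $y'^i(t)$ otherwise. In either case, after $h^{i,l}(t)$ is added, a neighbor in $U$ receives $y^i(t)$ and a neighbor outside $U$ receives $y'^i(t)$. ∎

Let $\operatorname{err}(\omega)=\|[\hat{\mathbf x},\hat{\mathbf x}']-\mathbf x^*(\mathbf b'')\|$, and define $\zeta(\omega)\ge0$ by
$$\zeta^2=\|\hat{\mathbf x}-\mathbf x^*(\mathbf b)\|^2+\|\hat{\mathbf x}'-\mathbf x^*(\mathbf b')\|^2 .$$
Zero noise belongs to $\mathcal M_p$, and $\|\mathbf h\|^2\le2d\sum_{i,t}\big(y^i(t)^2+y'^i(t)^2\big)$. Hence
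$$\operatorname{err}\ge\Delta-\zeta,\qquad \mathbb E\zeta^2\le2\epsilon,\qquad \mathbb E\|\mathbf h\|^2\le4dE. \tag{2}$$

**Lemma 2** *Let $\mathbf h$ be a finite vector and $q=p/(p-1)$. There is a martingale difference sequence $\boldsymbol\xi$ with $\mathbb E|\xi_s|^p\le\sigma^p$ for all $s$ and*
$$\Pr(\boldsymbol\xi=\mathbf h)\ge e^{-1}\left(1+2\|\mathbf h\|_q^p/\sigma^p\right)^{-1}. \tag{3}$$
*For $p=2$ there is one with*
$$\Pr(\boldsymbol\xi=\mathbf h)\ge\left(1+\|\mathbf h\|^2/\sigma^2\right)^{-1}. \tag{4}$$

*Proof.* Set $\xi_s=0$ wherever $h_s=0$, and discard those coordinates. Put $H=\|\mathbf h\|_q$ and $\lambda_s=(|h_s|/H)^q$, so that $\sum_s\lambda_s=1$. Let $w_1,w_2,\dots$ be independent, with
$$w_s=\begin{cases}h_s&\text{with probability }1/(1+\lambda_s),\\ -h_s/\lambda_s&\text{with probability }\lambda_s/(1+\lambda_s).\end{cases}$$
Then $\mathbb Ew_s=0$ and $\mathbb E|w_s|^p\le|h_s|^p(1+\lambda_s^{1-p})\le2H^p$. Also
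$$\Pr(\mathbf w=\mathbf h)=\prod_s(1+\lambda_s)^{-1}\ge e^{-1}.$$
Toss one independent coin. With probability $(1+2H^p/\sigma^p)^{-1}$ set $\boldsymbol\xi=\mathbf w$, and otherwise set $\boldsymbol\xi=\mathbf 0$. Given the coin, the samples are independent and centered, so they form a martingale difference sequence. The moment bound and (3) follow.

For (4) we use a martingale version of the extremal law in Cantelli's inequality. Put $v_0=1$ and $v_s=v_{s-1}+h_s^2/\sigma^2$. Let $\tau$ be a random time with $\Pr(\tau>s)=1/v_s$, so that $\Pr(\tau=s)=h_s^2/(\sigma^2v_{s-1}v_s)$. Set
$$\xi_s=\begin{cases}h_s,&\tau>s,\\ -\sigma^2v_{s-1}/h_s,&\tau=s,\\ 0,&\tau<s.\end{cases}$$
We have $\mathbb E[\xi_s\mathbf 1_{\tau\ge s}]=h_s/v_s-h_s/v_s=0$. Thus $\xi_s$ is centered given $\min(\tau,s)$, which determines all earlier samples. Moreover
$$\mathbb E\xi_s^2=(h_s^2+\sigma^2v_{s-1})/v_s=\sigma^2 .$$
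Finally, $\boldsymbol\xi=\mathbf h$ when $\tau$ exceeds the last index. ∎

Both constructions are measurable in $\mathbf h$. Applying either to $\mathbf h(\omega)$, conditionally on $\omega$, gives a noise in $\mathcal M_p$.

Let $\epsilon\le\Delta^2/32$. By (2) and Markov's inequality, with probability at least $1/2$ the seed satisfies both $\operatorname{err}\ge\Delta/2$ and $\|\mathbf h\|^2\le16dE$. Also $\|\mathbf h\|_q\le(mT)^{\beta/2}\|\mathbf h\|$. By Lemma 1 and (3), the error requirement on $\mathbf b''$ forces
$$\epsilon\ge\frac{\Delta^2}{8e}\left[1+2\left(\frac{16d\,(mT)^\beta E}{\sigma^2}\right)^{p/2}\right]^{-1}.$$
Therefore
$$E\ge\frac{\sigma^2}{16d\,(mT)^\beta}\left(\frac{\Delta^2}{16e\,\epsilon}-\frac12\right)^{2/p}. \tag{5}$$

The logarithmic term is the standard cut-set bound [2]. Use independent $N(0,\nu^2)$ noise, with $\nu>0$ chosen so that (1) holds. Let $\mathbf b=\theta\mathbf e$ with $\theta$ uniform on $[-1,1]$. Let $W$ collect the seed and the noise on all links that do not leave $S_{i_0}$. Let $\mathbf r(t)$ collect the signals received from $S_{i_0}$ in slot $t$.

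The output $\hat x_{l_0}$ is a function of $W,\mathbf r(1),\dots,\mathbf r(T)$, and $W$ is independent of $\theta$. By the chain rule and the Gaussian maximum entropy bound,
$$I(\theta;\hat x_{l_0})\le\sum_tI\big(\theta;\mathbf r(t)\mid W,\mathbf r(1),\dots,\mathbf r(t-1)\big)\le\sum_t\frac d2\ln\Big(1+\frac{\mathbb E\,y^{i_0}(t)^2}{\nu^2}\Big)\le\frac{dE}{2\nu^2}.$$
On the other hand, $\hat x_{l_0}$ estimates $-a\theta$ with mean square error at most $\epsilon$, so
$$I(\theta;\hat x_{l_0})\ge\ln(2|a|)-\tfrac12\ln(2\pi e\epsilon).$$
Thus $E=\Omega(\ell)$. Together with (5), this proves (a). ∎

### 3.1. The Finite Variance Case

For $p=2$, the setting of [12], the argument gives an explicit constant.

**Proposition 1** *For any $U,\mathbf b,\mathbf b'$ as above and $0<\epsilon\le\Delta^2/2$,*
$$E_2(\epsilon)\ge\frac{\sigma^2}{4d}\left(\frac{(\Delta-\sqrt{2\epsilon})^2}{\epsilon}-1\right).$$
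*For two nodes, $\mathcal C=\mathcal Q$ and $a=(A^{-1})_{12}$,*
$$2\sigma^2a^2\le\liminf_{\epsilon\to0}\epsilon E_2(\epsilon)\le\limsup_{\epsilon\to0}\epsilon E_2(\epsilon)\le4\sigma^2a^2 .$$

*Proof.* Put $v=1+\|\mathbf h\|^2/\sigma^2$. Lemma 1 and (4) give $\mathbb E[\operatorname{err}^2/v]\le\epsilon$. By (2) and the Cauchy–Schwarz inequality,
$$(\Delta-\sqrt{2\epsilon})^2\le(\mathbb E\operatorname{err})^2\le\mathbb E[\operatorname{err}^2/v]\;\mathbb Ev\le\epsilon\,(1+4dE/\sigma^2). \tag{6}$$
This is the first claim.

For two nodes, take $U=\{1\}$, $\mathbf b=(1,-1)$ and $\mathbf b'=-\mathbf b$. Then $d=1$ and $\Delta^2=8a^2$, which gives the lower limit. For the upper limit, each node sends $gb_i$ once. The other node divides what it receives by $g$ and substitutes the result into its coordinate of $-A^{-1}\mathbf b$. The energy is at most $2g^2$ and the error is at most $2a^2\sigma^2/g^2$. ∎

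**Relation to the bound of [12].** The same argument recovers that bound for each fixed $\mathbf b\ne\mathbf 0$ and each white noise of variance $\sigma^2$, including Gaussian noise. Consider two nodes running the algorithm of [12] from zero initial values. All signals are linear in $(\mathbf b,\boldsymbol\xi)$. The output is $P\mathbf b+Q\boldsymbol\xi$, where $P\to-A^{-1}$ as $T\to\infty$.

Take $U=\{1\}$ and $\mathbf b'=-\mathbf b$. Lemma 1 gives $\|Q\mathbf h\|\to\Delta=2|a|\,\|\mathbf b\|$. The energy on $\mathbf b$ is at least $\|\mathbf h\|^2/4$, and the mean square error is at least $\sigma^2\|Q\|_F^2\ge\sigma^2\|Q\mathbf h\|^2/\|\mathbf h\|^2$. Their product is therefore at least $\sigma^2a^2\|\mathbf b\|^2-o(1)$.

**Nearly Gaussian noise suffices.** Run both reference executions under the same independent $N(0,\sigma^2/2)$ samples $\mathbf z$, in place of zero noise. Then (2) still holds, and Lemma 1 holds for the noise $\mathbf z+\mathbf h$.

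Given $(\omega,\mathbf z)$, construct $\boldsymbol\xi$ as for (4), with $\sigma^2/2$ in place of $\sigma^2$ and with $v_0=\Delta^2/(4\epsilon)\ge1$. Now $\tau=0$ has probability $1-1/v_0$. The quantities $h_s$ and $v_s$ depend only on $\omega$ and earlier samples of $\mathbf z$, so $\mathbf z+\boldsymbol\xi$ belongs to $\mathcal M_2$. The right side of (6) becomes $\Delta^2/4+8dE\epsilon/\sigma^2$, and again $E=\Omega(\epsilon^{-1})$. This noise coincides with white Gaussian noise throughout the execution with probability at least $1-4\epsilon/\Delta^2$.

## 4. OPTIMUM ENERGY DESIGNS

Both designs work on all of $\mathcal F$. They are built on a gradient iteration with a shrinking quantizer, an idea due to [14]; see also [9].

Let $\Phi(\mathbf x)$ be the projection of $\mathbf x-\nabla f(\mathbf x)/L$ onto $X$. This map fixes $\mathbf x^*$ and has Lipschitz constant at most $\alpha=1-\mu/L$. Put
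$$\rho=\frac{1+\alpha}2,\qquad \delta_k=\frac{(1-\rho)D\rho^k}{\sqrt n},\qquad M=\left\lceil\frac{2\sqrt n}{1-\rho}\right\rceil .$$
Start from $\mathbf x(0)=\mathbf 0$. In iteration $k=0,1,\dots$, node $S_i$ evaluates $\Phi_i$ at its own variable and its copies of its neighbors' variables. It chooses an integer $u_i(k)\in[-M,M]$ nearest to $(\Phi_i-x_i(k))/\delta_k$ and sets
$$x_i(k+1)=x_i(k)+\delta_ku_i(k).$$
It sends $u_i(k)$ to its neighbors, which update their copies in the same way.

**Lemma 3** *Suppose that all symbols of iterations $0,\dots,k-1$ are received correctly. Then $\|\mathbf x(k)-\mathbf x^*\|\le D\rho^k$. Whatever is received later, $\|\mathbf x(k')-\mathbf x^*\|\le C_0\rho^k$ for all $k'\ge k$, where $C_0=(M+1)D$.*

*Proof.* The first bound holds for $k=0$. Suppose that it holds at $k$ and that all copies are correct. Then $\|\Phi(\mathbf x(k))-\mathbf x(k)\|\le2D\rho^k\le M\delta_k$, so each rounding error is at most $\delta_k/2$. Since $1-\rho=\rho-\alpha$,
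$$\|\mathbf x(k+1)-\mathbf x^*\|\le\alpha D\rho^k+\sqrt n\,\delta_k/2\le D\rho^{k+1}.$$
For the second bound, the later steps have total length at most $\sum_{j\ge k}\sqrt nM\delta_j=MD\rho^k$. ∎

We run $k_\epsilon=O(\ell)$ iterations, where $k_\epsilon$ is the least $k$ with $D^2\rho^{2k}\le\epsilon/2$.

### 4.1. A Design with Decreasing Power

**Proof (b)** Use one slot per iteration. Node $S_i$ transmits $g_ku_i(k)$. Each receiver divides by $g_k$ and rounds to the nearest integer in $[-M,M]$. Choose $g_k$ so that
$$m\left(\frac{2\sigma}{g_k}\right)^p=\frac{(1-\rho)\,\epsilon}{2C_0^2\,\rho^k}.$$
By Markov's inequality, the left side bounds the probability of a decoding error in iteration $k$. Splitting according to the first iteration with an error and using Lemma 3, we get
$$\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2\le\frac\epsilon2+\sum_{k\ge0}C_0^2\rho^{2k}\,\frac{(1-\rho)\epsilon}{2C_0^2\rho^k}=\epsilon .$$
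The energy is at most $nM^2\sum_kg_k^2$. This is $O(\epsilon^{-2/p})$, because $g_k^2$ is a constant multiple of $\epsilon^{-2/p}\rho^{2k/p}$. ∎

### 4.2. A Design with Logarithmic Energy

For $p>2$ we spread each bit over many slots. The noise is then very unlikely to alter many bits without visibly raising the received power. If a node sees such a rise, the network repeats the computation at twice the amplitude. Rare, expensive retransmissions are a familiar device under expected power constraints [7], and [8] adapts the power to an unknown noise level by means of feedback. Here the requests to repeat must themselves cross the noisy links.

We use one result on interactive coding. It is Proposition 1 of Hoza and Schulman [4], which analyzes the compiler of Rajagopalan and Schulman [11], specialized to a fixed graph.

> For a fixed graph there is $\eta\in(0,1/2)$ with the following property. Every deterministic protocol that sends one bit per directed link in each of $N_0$ rounds has a simulation of the same kind with $N=O(N_0)$ rounds. The simulation gives every node its correct output whenever at most a fraction $\eta$ of all transmitted bits are flipped, even adversarially.

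**Proof (c)** By rescaling the signals, assume that $\sigma=1$. Write the symbols $u_i(k)$ in binary and apply the quoted result. This gives a protocol $\mathcal P$ with $N=O(\ell)$ rounds. Its squared error is at most $\epsilon/2$ whenever each link suffers at most $\eta N$ flips. We may assume that $N\ge2\ell$, since repeating each round and taking majorities at most halves $\eta$. All outputs are clipped to $[-D,D]$, so the squared error never exceeds $4nD^2$.

*Frames.* Let $\kappa=24/\eta$ and let $K\ge\kappa^2$ be an integer. A *phase* has $N$ rounds, and in each round every directed link gets its own block of $K$ slots. The $N$ blocks of one link in one phase form a *frame*.

At *level* $R\ge1$, a one is sent by transmitting $\kappa R/\sqrt K$ in every slot of the block, and a zero is sent by silence. The receiver decodes a one if the sum of the block, divided by $\sqrt K$, is at least $\kappa R/2$. It calls the frame *loud* if the sum of the squares of the $NK$ received values exceeds $4NKR^2$.

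For the analysis of a frame, put
$$Z_k=\frac1{\sqrt K}\sum_{s\in\text{block }k}\xi_s,\qquad V=\frac1{NK}\sum_{s\in\text{frame}}\xi_s^2 .$$
Call the frame *quiet* if $V\le R^2$, and *regular* if
$$\sum_{k=1}^N|Z_k|\le NR\,(3+V/R^2).$$
These two properties depend only on the noise. Part (ii) below is proved by the exponential supermartingale method for self-normalized sums [1, 10].

**Lemma 4** *Let $p>2$. For every noise in $\mathcal M_p$ and every frame at level $R$:*

*(i) The frame is quiet with probability at least $1-R^{-p}$. A quiet frame is not loud.*

*(ii) The frame is regular with probability at least $1-e^{-N}-2^{p-1}K^{1-p/2}R^{-p}$.*

*(iii) A regular frame that is not loud has at most $\eta N$ decoding errors.*

*Proof.* (i) Jensen's inequality gives $\mathbb EV^{p/2}\le1$, and Markov's inequality gives the probability bound. The vector transmitted in the frame has norm at most $R\sqrt{NK}$, because $K\ge\kappa^2$. In a quiet frame the noise vector obeys the same bound, so the frame is not loud.

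(ii) For every real $x$,
$$e^{x-x^2}\le1+x+2^{p-1}|x|^p. \tag{7}$$
For $x\ge-1/2$ this follows from $\ln(1+x)\ge x-x^2$. For $x<-1/2$ the right side is at least $1$ and the left side is less than $1$.

Fix signs $\chi_1,\dots,\chi_N\in\{\pm1\}$. For $s$ in block $k$, put $w_s=\chi_k\xi_s/(R\sqrt K)$. Let
$$\Gamma=2^{p-1}\sum_{s\in\text{frame}}\mathbb E\big[|w_s|^p\,\big|\,\omega,\xi_1,\dots,\xi_{s-1}\big].$$
By (1), (7) and $1+u\le e^u$, successive conditioning gives
$$\mathbb E\exp\Big(\sum_s(w_s-w_s^2)-\Gamma\Big)\le1 .$$
Hence, except with probability $2^Ne^{-2N}\le e^{-N}$, we have $\sum_s(w_s-w_s^2)\le2N+\Gamma$ for all sign choices at once.

The variable $\Gamma$ does not depend on the signs, and $\mathbb E\Gamma\le2^{p-1}NK^{1-p/2}R^{-p}$. So $\Gamma\le N$ except with probability $2^{p-1}K^{1-p/2}R^{-p}$. Outside both exceptional events, take $\chi_k$ to be the sign of $Z_k$. This gives
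$$\frac1R\sum_k|Z_k|-\frac{NV}{R^2}\le3N,$$
which says that the frame is regular.

(iii) If the frame is not loud, the triangle inequality gives $V\le9R^2$. If it is also regular, then $\sum_k|Z_k|\le12NR$. An error in block $k$ requires $|Z_k|\ge\kappa R/2$, so there are at most $24N/\kappa=\eta N$ errors. ∎

*Floods.* A *flood* lasts $n-1$ phases and starts with a specified set of flagged nodes. In each phase, flagged nodes send all-ones frames on their outgoing links, and the other nodes are silent. A node becomes flagged for the rest of the flood if an incoming frame is loud or has a majority of decoded ones. Lemma 4, connectivity and $\eta<1/2$ give two properties.

- **(F1)** If all frames of the flood are regular and some node starts flagged, then all nodes end flagged.
- **(F2)** If all frames of the flood are regular and quiet and no node starts flagged, then no node becomes flagged or transmits.

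*The scheme.* There are epochs $j=0,\dots,J$ on a fixed schedule, and epoch $j$ uses level $R_j=2^jR_0$. Initially all nodes are *unsettled*. Each epoch has three steps.

1. **Call.** Run a flood in which the unsettled nodes start flagged. The nodes that end flagged are *active*.
2. **Run.** In one phase, the active nodes execute $\mathcal P$ from the beginning. The other nodes are silent.
3. **Check.** Run a new flood in which a node starts flagged if it received a loud frame in step 2. An unsettled node that ends unflagged takes its result from step 2 as its final output and becomes settled.

Settled nodes continue to follow these rules but never change their outputs. A node that is still unsettled after epoch $J$ outputs $0$.

An epoch has $F=m(2n-1)$ frames. Set
$$B=16nD^2F(2^p+1),\qquad R_0=\max\left\{1,\ \big(BK^{1-p/2}/\epsilon\big)^{1/p}\right\},$$
and let $J\ge0$ be the least integer with $R_J^p\ge B/\epsilon$. For small $\epsilon$ we have $R_J^p\le2^pB/\epsilon$ and $J=O(\ell)$, uniformly in $K$.

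*Error.* Suppose that all frames of all epochs are regular and that all frames of epoch $J$ are quiet. Consider a node that settles in epoch $j$. It started the call flagged, so by (F1) all nodes were active. It ended the check unflagged, so by (F1) no frame of step 2 was loud. By Lemma 4(iii), that execution of $\mathcal P$ was correct, and the node outputs its coordinate of the noiseless result.

In epoch $J$ no frame is loud, so by (F2) all remaining nodes settle. The squared error is therefore at most $\epsilon/2$.

By Lemma 4 and $e^{-N}\le\epsilon^2$, our supposition fails with probability at most
$$F(J+1)\epsilon^2+F\,2^{p-1}K^{1-p/2}\sum_jR_j^{-p}+FR_J^{-p}\ \le\ F(J+1)\epsilon^2+\frac{F(2^p+1)\epsilon}{B}.$$
For small $\epsilon$ this is at most $\epsilon/(8nD^2)$. Hence the mean square error is at most $\epsilon$.

*Energy.* Epoch $j$ never costs more than $FN\kappa^2R_j^2$. Let $j\ge1$, and suppose that all frames of epochs $j-1$ and $j$ are regular and quiet. By (F2), all nodes are settled at the end of epoch $j-1$. By (F2) again, the call of epoch $j$ is silent and activates no node. Its run is then silent and has no loud frame, so its check is silent too.

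Thus epoch $j$ costs nothing, except with probability at most $2F\big(\epsilon^2+(2^{p-1}+1)R_{j-1}^{-p}\big)$. The expected energy is at most
$$O(N)\Big(R_0^2+\epsilon^2R_J^2+\sum_{j\ge0}R_j^{2-p}\Big)=O(\ell R_0^2)=O\big(\ell\,(1+\epsilon^{-2/p}K^{-\beta})\big). \tag{8}$$
Here we used $R_0\ge1$, $\epsilon^2R_J^2=O(1)$, and the convergence of the series for $p>2$.

*Duration.* The scheme takes $(J+1)FNK\le C_1K\ell^2$ slots, for a constant $C_1$. If $T\ge C\ell^2$ with $C$ large, we may take $K=\lfloor T/(C_1\ell^2)\rfloor\ge\kappa^2$. Then (8) proves (c). ∎

## 5. EXAMPLES

For a deadline $T=\lceil\epsilon^{-u}\rceil$ with $u>0$, Theorem 1 determines the energy exponent:
$$\lim_{\epsilon\to0}\frac{\ln E_p(\epsilon,T)}{\ln(1/\epsilon)}=\max\left\{0,\ \frac2p-u\beta\right\}.$$
The table lists some of its values.

| | $T=\epsilon^{-1/2}$ | $T=\epsilon^{-1}$ | $T=\epsilon^{-2}$ |
|---|---|---|---|
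| $p=3/2$ | $4/3$ | $4/3$ | $4/3$ |
| $p=2$ | $1$ | $1$ | $1$ |
| $p=3$ | $1/2$ | $1/3$ | $0$ |
| $p=4$ | $1/4$ | $0$ | $0$ |

For $p\le2$, extra time does not reduce the order of the energy. For $p>2$, energy $O(\ell)$ is attained in $O(\epsilon^{-2/(p-2)}\ell^2)$ slots. By (a), it requires $\Omega(\epsilon^{-2/(p-2)}\ell^{-p/(p-2)})$ slots.

For a numerical instance, take the matrix simulated in [12], which has diagonal entries $2.1$ and off-diagonal entries $1$. Let $\sigma=1$ and $\mathcal C=\mathcal Q$. Then $|a|=1/3.41$. By Proposition 1, for small $\epsilon$ no scheme that works on all of $\mathcal M_2$ has worst-case energy below $0.171/\epsilon$, while uncoded transmission uses at most $0.344/\epsilon$.

## 6. CONCLUSION AND FUTURE WORK

Under worst-case martingale difference noise of bounded variance, the $\Omega(\epsilon^{-1})$ energy bound of Razavi and Luo holds for every scheme. It is tight on fixed connected networks for smooth strongly convex costs with local interval constraints. Any bounded moment above the second lowers the minimum expected energy to $\Theta(\log\epsilon^{-1})$, at the price of a delay polynomial in $\epsilon^{-1}$.

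We have not closed the factor of two in Proposition 1 or the logarithmic gap between parts (a) and (c) of Theorem 1. The design of Section 4.2 relies on tree codes, and we make no claim about its computational cost. It also remains to determine the minimum energy of randomized schemes for $p\le2$ when the noise must be independent of the seed.

## 7. REFERENCES

[1] B. Bercu and A. Touati, "Exponential inequalities for self-normalized martingales with applications," *Annals of Applied Probability*, vol. 18, 2008.

[2] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[3] P. Elias, "Networks of Gaussian channels with applications to feedback systems," *IEEE Transactions on Information Theory*, vol. 13, 1967.

[4] W. M. Hoza and L. J. Schulman, "The adversarial noise threshold for distributed protocols," in *Proc. ACM-SIAM SODA*, 2016. arXiv:1412.8097.

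[5] B. Hughes and P. Narayan, "Gaussian arbitrarily varying channels," *IEEE Transactions on Information Theory*, vol. 33, 1987.

[6] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" in *Proc. IEEE GLOBECOM*, 2021.

[7] Y.-H. Kim, A. Lapidoth, and T. Weissman, "Error exponents for the Gaussian channel with active noisy feedback," *IEEE Transactions on Information Theory*, vol. 57, 2011.

[8] Y. Lomnitz and M. Feder, "Power adaptive feedback communication over an additive individual noise sequence channel," arXiv:0901.1737, 2009.

[9] S. Magnússon, H. Shokri-Ghadikolaei, and N. Li, "On maintaining linear convergence of distributed learning and optimization under limited communication," arXiv:1902.11163, 2019.

[10] V. H. de la Peña, M. J. Klass, and T. L. Lai, "Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws," *Annals of Probability*, vol. 32, 2004.

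[11] S. Rajagopalan and L. J. Schulman, "A coding theorem for distributed computation," in *Proc. ACM STOC*, 1994.

[12] A. Razavi and Z.-Q. Luo, "Distributed optimization in an energy-constrained network," in *Proc. IEEE ICASSP*, 2007.

[13] A. Razavi, W. Zhang, and Z.-Q. Luo, "Distributed optimization in an energy-constrained network: Analog versus digital communication schemes," *IEEE Transactions on Information Theory*, vol. 59, 2013.

[14] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *Journal of Complexity*, vol. 3, no. 3, pp. 231–243, 1987.
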